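# A Short Proof That Semigraphoids with Two Generators are Stochastic Conditional Independence Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Studený proved that the semigraphoid generated by any two conditional independence (CI) statements is the CI-model of a discrete probability measure. A short, self-contained proof of this theorem is given here. All counterexamples come from one construction, which assigns a measure to a word of at most five variables. All derivations that use both statements come from one chain of four sets. The argument also gives an explicit test of whether an elementary statement follows from two given statements.

## 1 INTRODUCTION

Conditional independence obeys four inference rules (Dawid 1979), and a set of statements closed under them is called a *semigraphoid* (Pearl 1988). These rules do not yield every valid inference, and no finite list of rules does (Studený 1992). They do yield every valid inference from two premises. This follows from a theorem of Studený (1994): the semigraphoid closure of two statements is exactly the set of statements valid for some discrete measure. A Gaussian analogue was obtained by Boege (2020).

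The proof outlined in (Studený 1994) occupies a separate manuscript of 26 pages; see (Studený 1997). It lists 19 potential dominant elements of the closure, and then uses ten special measures to exclude about sixty configurations. The only other proof known to me belongs to the theory of factors, expansions and canonical forms of semigraphoids in (Matúš 2004). As I recall it (I did not have its full text at hand), it classifies the canonical semigraphoids with two generators and represents them linearly.

The proof below needs neither a list of dominant elements nor a classification. We fix an elementary conclusion $\langle x,y|Z\rangle$ and attach to each premise a set of *obstacles*. Each word leading from $x$ to $y$ defines a measure that violates the conclusion. This measure satisfies a premise whenever the obstacles of the premise cut the word suitably. A few short words then force the obstacles of each premise to lie on one side of the other premise, and this leads directly to a derivation.

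Several ingredients are borrowed. Multiplying one counterexample for each missing statement is the scheme of (Geiger and Pearl 1988) and (Studený 1994). The reduction to elementary statements goes back to Matúš (1992). Geiger and Pearl (1988) also built counterexamples along a single active path, in their case Gaussian ones, and Lemma 5b below is a variant of the soundness of d-separation (see Pearl 1988). Copies and parities of bits are classical counterexamples. What is offered as new is the use of obstacles in Lemmas 4 and 6, which replaces the case analysis.

## 2 BASIC DEFINITIONS AND FACTS

Let $N$ be a finite nonempty set of variables. Juxtaposition denotes union, and a variable is identified with its singleton. The set $T(N)$ consists of the triplets $\langle A,B|C\rangle$ of pairwise disjoint subsets of $N$ with $A,B\neq\emptyset$.

<u>Definition 1</u> (CI-model, probabilistic implication)
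Let $\xi=(\xi_i)_{i\in N}$ be random variables with finitely many values, and write $\xi_A=(\xi_i)_{i\in A}$. We say that $\xi$ *satisfies* $\langle A,B|C\rangle$ if
$$P(a,b,c)\,P(c)=P(a,c)\,P(b,c)$$
for all values $a,b,c$ of $\xi_A,\xi_B,\xi_C$. The set of all triplets satisfied by such a $\xi$ is called a *stochastic CI-model*. We write $\{u,v\}\models t$ if every $\xi$ satisfying $u$ and $v$ satisfies $t$.

The three lemmas of this section are standard. Their proofs are included for completeness.

<u>Lemma 1</u>
Every finite intersection of stochastic CI-models over $N$ is a stochastic CI-model.

*Proof:* The empty intersection $T(N)$ is the model of constant variables. Given $\xi$ and $\xi'$, realize them independently and consider $((\xi_i,\xi'_i))_{i\in N}$. Each side of the defining identity for this family is the product of the corresponding sides for $\xi$ and $\xi'$. So the identity holds if it holds for both factors. Conversely, suppose it holds for the product. Fix $c'$ with $P'(c')>0$, sum over $a',b'$ and cancel $P'(c')^2$. This gives the identity for $\xi$, and the same argument applies to $\xi'$. □

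<u>Definition 2</u> (semigraphoid, closure)
A *semigraphoid* is a subset of $T(N)$ closed under the following rules:

- $\langle A,B|C\rangle\to\langle B,A|C\rangle$ (symmetry),
- $\langle A,BC|D\rangle\to\langle A,C|D\rangle$ (decomposition),
- $\langle A,BC|D\rangle\to\langle A,B|CD\rangle$ (weak union),
- $[\langle A,B|CD\rangle\ \&\ \langle A,C|D\rangle]\to\langle A,BC|D\rangle$ (contraction).

The *semigraphoid closure* of a set of triplets is the least semigraphoid containing it.

<u>Lemma 2</u>
Every stochastic CI-model is a semigraphoid.

*Proof:* The conditional mutual information $m(A;B|C)$ is symmetric in $A,B$ and nonnegative, and it vanishes exactly when $\langle A,B|C\rangle$ is satisfied. The rules now follow from the chain rule $m(A;BC|D)=m(A;B|CD)+m(A;C|D)$. □

<u>Definition 3</u> (dominating, elementary triplet)
The triplet $\langle A,B|C\rangle$ *dominates* $\langle X,Y|Z\rangle$ if $C\subseteq Z\subseteq ABC$ and, possibly after exchanging $A$ and $B$, we have $X\subseteq A$ and $Y\subseteq B$. A triplet is *elementary* if its first two components are singletons.

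Domination is transitive. A semigraphoid containing a triplet contains all triplets dominated by it: move $Z\cap AB$ into the condition by weak union and symmetry, and discard the unwanted variables by decomposition.

<u>Lemma 3</u>
Two semigraphoids with the same elementary triplets are equal.

*Proof:* A semigraphoid contains $\langle A,BC|D\rangle$, with $B,C\ne\emptyset$, iff it contains both $\langle A,B|CD\rangle$ and $\langle A,C|D\rangle$. Use this fact, symmetry, and induction on the total size of the first two components. □

## 3 MAIN RESULTS

In this section $u=\langle A,B|C\rangle$ and $v=\langle I,J|K\rangle$ are arbitrary triplets, possibly equal, and $M$ is the semigraphoid closure of $\{u,v\}$. Up to and including Corollary 1, $t=\langle x,y|Z\rangle$ is a fixed elementary triplet.

<u>Definition 4</u> (separation, obstacle)
The triplet $u$ *separates* two variables if one lies in $A$ and the other in $B$. The *obstacles* of $u$ are the elements of
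$$\Delta(u)=(C\setminus Z)\ \cup\ (xyZ\setminus ABC).$$
The same terms apply to $v$.

No obstacle of $u$ lies in $AB$. Moreover, $u$ dominates $t$ iff it separates $x,y$ and has no obstacles. The next lemma gives conditions under which two triplets remove each other's obstacles.

<u>Lemma 4</u>
We have $t\in M$ whenever the following conditions hold:

(i) $x\in A\cap I$ and $y\in B$;

(ii) $\Delta(u)\subseteq J$ and $\Delta(v)\subseteq B$;

(iii) $C\subseteq Z$ or $K\subseteq Z$;

(iv) $xyZ\subseteq ABC$ or $xyZ\subseteq IJK$.

*Proof:* Put $U=ABC$ and $V=IJK$. By (ii), an element of $C\setminus Z$ lies in $J$, while an element of $C\cap Z$ outside $V$ would lie in $B$, which is impossible. Hence $C\subseteq V$, and likewise $K\subseteq U$. Consider the sets
$$S_0=Z\cap U\cap V,\qquad S_1=S_0\cup C,\qquad S_2=(yZCK)\cap U,\qquad S_3=yZCK .$$
They form an increasing chain, none of them contains $x$, and
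$$S_1\setminus S_0=C\setminus Z\subseteq J,\qquad S_2\setminus S_1\subseteq y\cup\Delta(v)\subseteq B,\qquad S_3\setminus S_2=Z\setminus U\subseteq J .$$
Put $t_k=\langle x,\,S_k\setminus S_{k-1}\,|\,S_{k-1}\rangle$ whenever $S_k\neq S_{k-1}$. Each of these triplets lies in $M$:

- If $S_1\ne S_0$, then $K\subseteq Z$ by (iii). So $K\subseteq S_0\subseteq V$, and $v$ dominates $t_1$.
- Since $C\subseteq S_1\subseteq U$, the triplet $u$ dominates $t_2$.
- If $S_3\ne S_2$, then $yZ\subseteq V$ by (iv). So $K\subseteq S_2\subseteq V$, and $v$ dominates $t_3$.

Contraction gives $\langle x,\,S_3\setminus S_0\,|\,S_0\rangle\in M$. This triplet dominates $t$, because $S_0\subseteq Z$ and $yZ\subseteq S_3$. □

For the converse we use a single construction. Informally, a random bit travels from $x$ to $y$. Each variable of $Z$ on its way changes it at random and records only the change. Any other variable on its way records the bit itself.

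<u>Definition 5</u> (word, signal)
A *word* is a sequence $w=(w_0,\dots,w_n)$ with $w_0=x$, $w_n=y$ and *inner letters* $w_1,\dots,w_{n-1}\in N\setminus xy$. Inner letters may repeat. For $1\le i\le n$, place a bit $\beta_i\in\mathbb{Z}_2$ between positions $i-1$ and $i$, and call it *adjacent* to both. Let $(\beta_1,\dots,\beta_n)$ be uniformly distributed on the solutions of the equations
$$\beta_i=\beta_{i+1}\qquad(0<i<n,\ w_i\notin Z).\tag{1}$$
The *signal* $\sigma_i$ at position $i$ is $\beta_{i+1}-\beta_i$ if $w_i\in Z$. Otherwise it is the common value of the adjacent bits; in particular, $\sigma_0=\beta_1$ and $\sigma_n=\beta_n$. For $k\in N$ put $\xi_k=(\sigma_i: w_i=k)$, which is constant if $k$ does not occur in $w$. The word *satisfies* a triplet if this $\xi$ does.

<u>Lemma 5</u>
a) No word satisfies $t$.

b) Strike out all positions of a word that carry obstacles of $u$. Call the maximal intervals of surviving positions *pieces*. If no piece contains both a letter from $A$ and a letter from $B$, then the word satisfies $u$. The same holds for $v$, with $I,J$ in place of $A,B$.

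*Proof:* a) Telescoping gives
$$\sigma_n-\sigma_0=\sum_{i:\,w_i\in Z}\sigma_i ,\tag{2}$$
so, given $\xi_Z$, the variable $\xi_y$ determines $\xi_x$. Adding the same constant to all bits preserves their distribution and leaves $\xi_Z$ unchanged. Hence $\xi_x=\beta_1$ is uniform given $\xi_Z$, and it cannot be conditionally independent of $\xi_y$.

b) Let $\Gamma$ be the set of positions with letters in $C\setminus Z$. Condition on any possible value of $\sigma_\Gamma$. This prescribes each bit adjacent to $\Gamma$ and makes the equations (1) at positions in $\Gamma$ redundant. The other struck-out positions have letters in $xyZ$ and carry no equation. So the bits are now uniform subject to constraints of two kinds: a single bit has a prescribed value, or the two bits adjacent to a surviving position are equal.

Distinct pieces have disjoint sets of adjacent bits, and no constraint links such a set to a bit outside it. Hence the signal vectors of the pieces are mutually independent given $\sigma_\Gamma$.

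Let $L$ be the union of the pieces containing a letter from $A$, and let $R$ be the union of the other pieces. Then $\sigma_L$ and $\sigma_R$ are independent given $\sigma_\Gamma$. All positions with letters in $A$ lie in $L$, and all positions with letters in $B$ lie in $R$. The positions with letters in $C$ include $\Gamma$ and lie in $L\cup R\cup\Gamma$. Symmetry, weak union and decomposition, applied to the signals, now show that $\xi$ satisfies $u$. (If $A$ or $B$ does not occur in the word, the claim is trivial.) □

By a *renaming* we mean any composition of the exchanges $x\leftrightarrow y$, $A\leftrightarrow B$, $I\leftrightarrow J$ and $u\leftrightarrow v$. Renamings affect neither $t\in M$ nor $\{u,v\}\models t$. Each premise keeps its obstacles, and conditions (iii) and (iv) are unchanged.

<u>Lemma 6</u>
Suppose that $\{u,v\}\models t$ and that neither $u$ nor $v$ dominates $t$. Then (i)–(iv) hold after a renaming.

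*Proof:* By Lemma 5a,
$$\text{no word satisfies both } u \text{ and } v.\tag{$*$}$$

*Step 1: (iii) and (iv) hold.* Suppose that $c\in C\setminus Z$ and $k\in K\setminus Z$. Take a word whose inner letters are the elements of $\{c,k\}\setminus xy$. All its signals are equal, so each of $\xi_C$ and $\xi_K$ determines $\xi$. Thus both $u$ and $v$ are satisfied, contrary to $(*)$.

Suppose next that $d\in xyZ\setminus ABC$ and $l\in xyZ\setminus IJK$. Take a word whose inner letters are the elements of $\{d,l\}\setminus xy$, each used once. Its signals are uniform subject only to (2), so they become mutually independent when any one of them is omitted. Since $u$ omits $d$ and $v$ omits $l$, this again contradicts $(*)$.

*Step 2: we may assume $x\in A$ and $y\in B$.* By Lemma 5b, the word $(x,y)$ satisfies any premise that does not separate $x,y$. So one of the premises separates them, and we rename accordingly. Since $u$ does not dominate $t$, the set $\Delta(u)$ is nonempty. It contains neither $x$ nor $y$.

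*Step 3: we may also assume $\Delta(v)\subseteq B$.* Suppose that there are $f\in\Delta(v)\setminus B$ and $g\in\Delta(v)\setminus A$. Then $f\ne y$ and $g\neq x$. Choose $e\in\Delta(u)$ and take the word
$$(x,f,e,g,y),$$
merging $f$ with the first position if $f=x$, and $g$ with the last position if $g=y$. No letter to the left of the displayed $e$ lies in $B$, and none to its right lies in $A$. So the word satisfies $u$ by Lemma 5b. Striking out $f$ and $g$ leaves no two neighbouring positions, so it also satisfies $v$. This contradicts $(*)$.

Hence $\Delta(v)\subseteq B$ or $\Delta(v)\subseteq A$. In the second case, exchange $x\leftrightarrow y$ and $A\leftrightarrow B$ simultaneously.

*Step 4: $v$ separates $x$ from every $e\in\Delta(u)$.* First suppose that there is $g\in\Delta(v)\subseteq B$. Take the word $(x,e,g,y)$, merging $g$ with the last position if $g=y$. It satisfies $u$ as in Step 3, so it violates $v$. By Lemma 5b, some piece for $v$ contains letters from both $I$ and $J$. As $g$ is struck out, this piece is $(x,e)$.

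Now suppose that $\Delta(v)=\emptyset$. Then $x,y\in IJ$. Since $v$ does not dominate $t$, they both lie in $I$ or both lie in $J$. The word $(x,e,y)$ satisfies $u$, so it violates $v$ and must contain letters from both $I$ and $J$. Again $v$ separates $x$ from $e$.

Since $\Delta(u)\ne\emptyset$, Step 4 gives $x\in I$ and $\Delta(u)\subseteq J$, after exchanging $I\leftrightarrow J$ if necessary. Together with Steps 2 and 3, this proves (i) and (ii). □

<u>Corollary 1</u>
For an elementary triplet $t$, the following are equivalent:

a) $t\in M$;

b) $\{u,v\}\models t$;

c) $u$ or $v$ dominates $t$, or (i)–(iv) hold after a renaming.

*Proof:* Lemma 2 gives a) ⇒ b), Lemma 6 gives b) ⇒ c), and Lemma 4 gives c) ⇒ a). □

**THEOREM** (Studený 1994)
For every finite $N$ and all $u,v\in T(N)$, the semigraphoid closure $M$ of $\{u,v\}$ is a stochastic CI-model.

*Proof:* Let $M'$ be the intersection of all stochastic CI-models over $N$ that contain $u$ and $v$. There are finitely many of them, so $M'$ is a stochastic CI-model by Lemma 1. It is a semigraphoid by Lemma 2. By Corollary 1, $M$ and $M'$ have the same elementary triplets. Lemma 3 gives $M=M'$. □

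<u>Corollary 2</u>
If $u,v,s\in T(N)$ and $\{u,v\}\models s$, then $s$ can be derived from $u$ and $v$ by the semigraphoid rules. Thus these rules cover every instance of a sound inference rule with one or two antecedents.

*Proof:* The closure $M$ is a stochastic CI-model containing $u$ and $v$, so it contains $s$. □

## 4 CONCLUSION

Studený's theorem has been reduced to one derivation (Lemma 4), one construction (Lemma 5) and an inspection of words of length at most five (Lemma 6). His list of 19 potential dominant elements is neither used nor rederived here. The closure is described instead by its elementary triplets, through conditions (i)–(iv).

The last two of these conditions have a familiar meaning. The intersection rule
$$[\langle x,y|z\rangle\ \&\ \langle x,z|y\rangle]\to\langle x,y|\emptyset\rangle$$
meets all the conditions except (iii). The rule
$$[\langle x,y|\emptyset\rangle\ \&\ \langle x,z|\emptyset\rangle]\to\langle x,y|z\rangle,$$
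a form of composition, meets all of them except (iv).

Finally, the proof of Lemma 6 uses only $(*)$. So every elementary triplet outside $M$ is violated by a word satisfying $u$ and $v$, and the product of the corresponding measures represents $M$. The argument is unchanged if $\mathbb{Z}_2$ is replaced by any finite field. Hence, over every finite field, $M$ is represented by linear functions of a uniformly distributed vector.

## References

Boege, T. (2020). Gaussoids are two-antecedental approximations of Gaussian conditional independence structures. arXiv:2010.11914.

Dawid, A. P. (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society B* 41, 1–31.

Geiger, D. and Pearl, J. (1988). On the logic of causal models. *Proceedings of the 4th Workshop on Uncertainty in Artificial Intelligence*. arXiv:1304.2355.

Matúš, F. (1992). Ascending and descending conditional independence relations. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B, 189–200.

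Matúš, F. (2004). Towards classification of semigraphoids. *Discrete Mathematics* 277, 115–145.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Studený, M. (1992). Conditional independence relations have no finite complete characterization. *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, vol. B, 377–396.

Studený, M. (1994). Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *Proceedings of the 10th Conference on Uncertainty in Artificial Intelligence*, 546–552. arXiv:1302.6847.

Studený, M. (1997). Semigraphoids and structures of probabilistic conditional independence. *Annals of Mathematics and Artificial Intelligence* 21, 71–98.
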